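\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\G}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\mathsf d}

\title{Mean Field Games under General Non-Nested Information:\\ Forgetting, Strong Equilibria, and Finite-Agent Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

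\begin{document}
\maketitle

\begin{abstract}
This paper studies partially observed mean field games with common noise in which the control at time $t$ may use only $\cG_t=\sigma(Z_t)$, for an arbitrary nonanticipative process $Z$. The family $(\cG_t)$ need not be nested. We call it forgetful if $\int_0^T\E|\E[\xi_n\mid\cG_t]|^2dt\to0$ for every sequence $(\xi_n)$ of independent fair signs. We consider games with controlled drift, compact action space, mixed strategies, and bounded Borel coefficients that are continuous in the action and Lipschitz in the population law. For a forgetful family, every such game has a strong equilibrium, that is, one whose population law is a function of the common history. No monotonicity, smallness, or filter stability is required. The finite-agent games have exact Nash equilibria, and their approximate equilibria accumulate only at strong equilibria. For public information the condition is also necessary. If it fails, the convergence statement fails in some game. Existence also fails in some game, provided that a positive fraction of the agents is uninformed or that all agents are uninformed during some time interval. Finally, every finite-dimensional memory with a deterministic initial value and an analytic update equation is forgetful, whereas perfect recall, a sliding window, and a single stored Gaussian sample are not.
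\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and Huang, Malham\'e, and Caines \cite{HMC}, describe equilibria of many small agents through a fixed point for their distribution. With common noise this distribution is random, and one would like it to be determined by the common history. Such an equilibrium is called strong. The obstacle to constructing one is that the candidate functions of the common history do not form a compact set.

Carmona, Delarue, and Lacker \cite{CDL} condition on a finite $\sigma$-field, pass to the limit, and obtain weak equilibria, in which the population law may carry additional randomness. Strong equilibria are usually obtained from further structure, such as monotonicity \cite{CDL,BHYY}, submodularity \cite{Dianetti}, or a discrete common noise \cite{FP}. Lacker \cite{Lacker16}, Lacker and Le Flem \cite{LLF}, and Djete \cite{Djete} describe the limits of finite-agent equilibria, again by weak solutions. The agents in these works have perfect recall (PR).

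Zhang, Zhang, and Yao \cite{ZZY} consider MFGs without perfect recall (WPR). Their agent acts on the current observation $y_t$, while the population law is conditioned on the whole observation history. They construct equilibria in a class of feedbacks with a prescribed Lipschitz constant, assuming stability of the selected optimal response and of the filter. They propose to weaken these assumptions, to study finite-agent approximations, and to treat general non-nested information. Their sequel \cite{ZZY2} obtains approximate Nash equilibria in a linear-quadratic model under a small-gain condition. For a single controller, feedback from current observations goes back to Fleming \cite{Fleming}, and finite-dimensional memories are studied by Tottori and Kobayashi \cite{TK}. Pradhan and Y\"uksel \cite{PY} treat existence for several decentralized control problems.

We ask which information families guarantee strong equilibria. The answer depends on how much the agent can remember. An agent who stores a continuously distributed random variable can act on any of its binary digits. The resulting population laws have no convergent subsequence. An agent who sees only $y_t$ can also act on a distant digit, but this digit changes so quickly that its effect on the state averages out. Loss of recall thus supplies the compactness that is missing under PR. We isolate this property and show that it is the exact condition.

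There are three main contributions. First, we prove that every game with a forgetful information family has a strong equilibrium in mixed strategies (Theorem~\ref{thm:exist}). The coefficients are bounded, Borel in the paths, continuous in the action, and Lipschitz in the population law, and all Borel feedbacks are admitted. Conversely, for every public family that is not forgetful we construct a game in this class with no strong equilibrium (Theorem~\ref{thm:nonexist}). The construction needs some decisions to be taken without information, either by an arbitrarily small fraction of the agents or during an arbitrarily short period. Some condition of this kind is unavoidable (Remark~\ref{rem:blind}).

Second, we identify the finite-agent limit (Theorem~\ref{thm:finite}). Under forgetful information the $N$-agent games have exact mixed Nash equilibria. Every sequence of approximate equilibria with vanishing error, symmetric or not, has a subsequence along which the empirical measures converge in probability to a strong equilibrium. Every strong equilibrium is such a limit. For public information this convergence property is equivalent to forgetfulness, with no condition on uninformed decisions. Theorem~\ref{thm:main} collects the equivalences.

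Third, we decide forgetfulness for the usual forms of memory (Theorem~\ref{thm:criteria}). It holds for the current value of a uniformly elliptic It\^o process, which covers the information family of \cite{ZZY}. It holds for every finite-dimensional filter with analytic coefficients and a deterministic initial value, without any nondegeneracy assumption. A finite-dimensional linear memory is forgetful exactly when it retains no fixed nonzero linear statistic for a positive amount of time.

Several of our tools have known origins. The reference measure formulation follows \cite{CL,ZZY}. Weak convergence of likelihoods goes back to Bene\v{s} \cite{Benes}, and continuity in weakly convergent Markov feedbacks to Fleming \cite{Fleming} and Borkar \cite{Borkar}. Our first criterion for forgetfulness is an analogue of the absolute continuity condition of Milgrom and Weber \cite{MW}, imposed between two times instead of two players. The counterexample turns into a game Klee's construction of a map without fixed points on a noncompact convex set \cite{Klee}. Like the examples of Khan, Rath, and Sun \cite{KRS}, it relies on infinitely many moment conditions.

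Section~2 states the model. Section~3 introduces forgetful information, Section~4 treats existence, and Section~5 treats finite-agent games and gives the characterization. Section~6 contains examples. The proofs are in the appendices.

\section{Problem Statement}

Fix $T>0$. Let $\Omega^x=C([0,T];\R^{d_x})$ and $\Omega^y=C([0,T];\R^{d_y})$, where $d_x,d_y\ge1$, and let $X=(x,y)$ be the canonical process on $\Omega=\Omega^x\times\Omega^y$. Under the reference measure $\PP=\PP^x\otimes\PP^y$, the processes $x$ and $y$ are independent Brownian motions with prescribed initial laws. The symbols $\E$, $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ refer to $\PP$ and $L^2(\PP)$. Set $\mathcal F^Y_t=\sigma(y_s:s\le t)$. A Borel map $F(t,X)$ is nonanticipative if $F(t,X)=F(t,X_{\cdot\wedge t})$. On $\cP(\R^d)$ we use the complete metric
\[
 \dd(\nu,\nu'):=\sup\{|\nu(f)-\nu'(f)|:\ |f|\le1,\ \operatorname{Lip}f\le1\},
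\]
which induces weak convergence. Dropping the Lipschitz constraint gives $\|\nu-\nu'\|_{\rm var}$.

\subsection{System Dynamics and Information Structure}

The representative agent faces
\begin{equation}\label{eq:dyn}
 dx_t=b(t,X,u_t,\mu_t)\,dt+dW_t,\qquad dy_t=h(t,y,\mu_t)\,dt+dB_t,
\end{equation}
and minimizes the expectation of $\int_0^Tl(t,X,u_t,\mu_t)dt+g(X,\mu_T)$. The private process $x$ contains her state and her private signals. The common process $y$ contains the public signals and the hidden common factors. The population law $\mu_t$ is the conditional law, given $\mathcal F^Y_t$, of a nonanticipative statistic $S_t=S(t,X)\in\R^d$. The basic case is $S_t=x_t$, and $S_t=x_t+\sigma_0y_t$ gives additive common noise.

The information of the agent is a nonanticipative process $Z_t=Z(t,X)$ with values in a Polish space $\mathsf Z$:
\begin{equation}
 \cG_t:=\sigma(Z_t),\qquad \G:=\{\cG_t\}_{0\le t\le T}.
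\end{equation}
No inclusion between $\cG_s$ and $\cG_t$ is assumed. We call $\G$ \emph{public} if $Z$ depends only on $y$. The choices $Z_t=y_t$ and $Z_t=y_{\cdot\wedge t}$ are public and correspond to WPR and PR in \cite{ZZY}.

\medskip
\noindent\textbf{Assumption (H1) [Actions and Coefficients]:} The action space $\U$ is a nonempty compact metric space. The functions $b,h,l,g$ are bounded and Borel, $b,h,l$ are nonanticipative, and $b,l$ are continuous in the action.

\medskip
\noindent\textbf{Assumption (H2) [Mean Field Dependence]:} For some $L$, the functions $b,h,l,g$ are $L$-Lipschitz in the measure variable for $\dd$, uniformly in the other variables.

\medskip
A \emph{game} always satisfies (H1) and (H2). When a public family is fixed, the dimension $d_x$, the law of $x_0$, and $S,\U,b,h,l,g$ are all data of the game. The next assumption is used only where it is named.

\medskip
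\noindent\textbf{Assumption (H3) [Convexity]:} The set $\U\subset\R^{d_u}$ is convex, $b$ is affine in the action, and $l$ is convex in the action.

\begin{remark}\label{rem:source}
Uncontrolled diffusion matrices $\sigma_1,\sigma_2$ as in \cite{ZZY} can be absorbed into $S$ and $Z$. Let $(\hat x,\hat y)$ be the strong solution of $d\hat x=\sigma_1(t,\hat x,\hat y)dx$, $d\hat y=\sigma_2(t,\hat y)dy$. Take $S=\hat x$ and $Z=\hat y$, and multiply the drifts by $\sigma_1^{-1}$ and $\sigma_2^{-1}$. The model of \cite{ZZY} also allows unbounded coefficients and lets the drift of the conditioning process depend on the individual state and action. Here such signals belong to $x$, which is what gives the model a finite-agent counterpart. Neither set of hypotheses contains the other.
\end{remark}

\subsection{Strategies and Equilibria via the Reference Measure}

Let $\lambda_Z$ be the image of $dt\otimes\PP$ under $(t,X)\mapsto(t,Z_t)$. A \emph{strategy} is a Borel map $\phi:[0,T]\times\mathsf Z\to\cP(\U)$, up to $\lambda_Z$-null sets. It is \emph{ordinary} if its values are Dirac masses. We give the set $\Phi$ of strategies the weak$^*$ topology of the dual of $L^1(\lambda_Z;C(\U))$, in which it is compact and metrizable; see \cite{Balder}. We fix versions that are jointly Borel in $(\phi,t,z)$. They are obtained by averaging $\phi$ over the cells of refining finite partitions and applying martingale convergence. Write
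\[
 b^\phi(t,X,\nu):=\int_\U b(t,X,u,\nu)\,\phi(t,Z_t)(du),
\]
and use the same notation for other functions of the action. A \emph{mixed strategy} is a law $\pi\in\cP(\Phi)$. It can be read as a private lottery at time zero or as the distribution of feedback rules in the population.

An \emph{environment} is a nonanticipative map $\mu:[0,T]\times\Omega^y\to\cP(\R^d)$. Define the stochastic exponentials
\[
 \Lambda^{\phi,\mu}:=\mathcal E\Big(\int_0^\cdot b^\phi(t,X,\mu_t)\cdot dx_t\Big)_T,\qquad
 H^\mu:=\mathcal E\Big(\int_0^\cdot h(t,y,\mu_t)\cdot dy_t\Big)_T .
\]
By Girsanov's theorem, $d\PP^{\phi,\mu}:=\Lambda^{\phi,\mu}H^\mu\,d\PP$ is the unique weak solution of \eqref{eq:dyn} with drift $b^\phi$. The cost is
\begin{equation}
 J(\phi,\mu):=\E\Big[\Lambda^{\phi,\mu}H^\mu\Big(\int_0^Tl^\phi(t,X,\mu_t)\,dt+g(X,\mu_T)\Big)\Big].
\end{equation}

For each fixed path $y$, let $Q^{\phi,\mu}_y$ be the law on $\Omega^x$ of the weak solution of the first equation in \eqref{eq:dyn}. It is Borel in $(\phi,y)$ by \cite{SY}, and
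\[
 \PP^{\phi,\mu}(dx,dy)=Q^{\phi,\mu}_y(dx)\,H^\mu(y)\,\PP^y(dy).
\]
Its restriction to time $t$ depends only on $y_{\cdot\wedge t}$. Hence
\begin{equation}\label{eq:T}
 \cT(\phi,\mu)_t(y):=Q^{\phi,\mu}_y\circ S_t(\cdot,y)^{-1},\qquad
 \cT(\pi,\mu):=\int_\Phi\cT(\phi,\mu)\,\pi(d\phi)
\end{equation}
are environments. The law of $y$ does not depend on $\phi$, so $\cT(\pi,\mu)_t$ is the conditional law of $S_t$ given $\mathcal F^Y_t$ when the agent uses $\pi$.

\begin{definition}[Strong equilibria]
A strong equilibrium consists of a mixed strategy $\pi$ and an environment $\mu$ such that $\mu_t=\cT(\pi,\mu)_t$ almost surely for every $t$, and $\pi$-almost every $\phi$ minimizes $J(\cdot,\mu)$ over $\Phi$.
\end{definition}

As in \cite{CDL}, the word strong refers to the measurability of $\mu$ with respect to the common history. The state equation is solved in the weak sense. When $h=0$, the common history is that of the Brownian common noise.

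\begin{lemma}\label{lem:flow}
For every information family and every game,
\begin{equation}\label{eq:contraction}
 \dd^2\big(\cT(\pi,\mu)_t,\cT(\pi,\mu')_t\big)\le L^2\int_0^t\dd^2(\mu_s,\mu'_s)\,ds
\end{equation}
for all $t$ and $y$. For each $\pi$ there is an environment $\mu^\pi=\cT(\pi,\mu^\pi)$. Any environment that satisfies this identity almost surely at each time agrees with $\mu^\pi$ almost surely at each time. Moreover, $\dd(\mu^\pi_t,\mu^{\pi'}_t)\le C\|\pi-\pi'\|_{\rm var}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

\begin{remark}\label{rem:mix}
Mixing cannot be avoided. Let $\G$ be public and consider
\begin{equation}\label{eq:cosgame}
 \U=[0,1],\quad x_0=0,\quad S_t=x_t\in\R,\quad b=\frac uT,\quad h=l=0,\quad
 g=\pm\int\cos(x_T-s)\,\nu(ds).
\end{equation}
Suppose that all agents use one rule, whose action has time average $m$. A rule with time average $m'$ then costs $\pm e^{-T}\E\cos(m'-m)$. With the plus sign, every $m'\ne m$ is a profitable deviation.
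\end{remark}

\section{Forgetful Information Structures}

\subsection{The Recall Operator}

For $f\in L^2(\PP)$, the process $\E[f\mid\cG_t]$ has a version of the form $\varphi(t,Z_t)$, obtained by conditioning on $(t,Z_t)$ under $dt\otimes\PP$. Define the \emph{recall operator} by
\begin{equation}
 \cK f:=\int_0^T\E[f\mid\cG_t]\,dt,\qquad\text{so that}\qquad
 \langle\cK f,f\rangle=\int_0^T\big\|\E[f\mid\cG_t]\big\|^2dt .
\end{equation}
It is self-adjoint, with $0\le\cK\le T$. Its quadratic form measures how well, and for how long, the agent knows $f$.

\begin{definition}[Forgetful information]
The family $\G$ is forgetful if $\langle\cK\xi_n,\xi_n\rangle\to0$ for every sequence $(\xi_n)$ of independent random variables on $\Omega$ with $\PP(\xi_n=1)=\PP(\xi_n=-1)=\frac12$.
\end{definition}

The definition involves only $Z$ and the reference measure. To relate it to control, let
\begin{equation}
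 \cC:=\Big\{\frac1T\int_0^T\varphi(t,Z_t)\,dt\ :\ \varphi:[0,T]\times\mathsf Z\to[0,1]\text{ Borel}\Big\}.
\end{equation}
This convex set consists of the time averages that the agent can produce.

\begin{lemma}\label{lem:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\G$ is forgetful.
\item[(ii)] $\langle\cK f_n,f_n\rangle\to0$ whenever the $f_n$ are uniformly bounded and tend weakly to zero in $L^2(\PP)$.
\item[(iii)] $\|\int_0^Tu^n_tdt\|\to0$ whenever the processes $u^n_t=\varphi_n(t,Z_t)$ are uniformly bounded and tend weakly to zero in $L^2(dt\otimes\PP)$.
\item[(iv)] $\cC$ is relatively compact in $L^2(\PP)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:equiv}.
\end{proof}

By (iv), forgetfulness is preserved when $Z_t$ is replaced by a Borel function of $(t,Z_t)$. For a public family it does not depend on the private space $\Omega^x$.

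\subsection{Criteria for Forgetfulness}

Define the expected future occupation measure of the memory by
\[
 G_{s,z}(\psi):=\E\Big[\int_s^T\psi(t,Z_t)\,dt\ \Big|\ Z_s=z\Big].
\]

\begin{theorem}\label{thm:criteria}
\leavevmode
\begin{enumerate}
\item[(i)] If one $\sigma$-finite measure on $[0,T]\times\mathsf Z$ dominates $G_{s,z}$ for $\lambda_Z$-almost every $(s,z)$, then $\G$ is forgetful. This applies if $\mathsf Z$ is countable, or if $Z$ is an It\^o process in $\R^k$ with bounded coefficients and uniformly elliptic diffusion matrix.
\item[(ii)] Let $Z_0\in\R^k$ be deterministic, and suppose that
\begin{equation}\label{eq:memory}
 dZ_t=V_0(t,Z_t)\,dt+\sum_{i=1}^{d_x+d_y}V_i(t,Z_t)\circ dX^i_t,\qquad 0\le t\le T.
\end{equation}
If the $V_i$ are real analytic on an open subset of $\R^{1+k}$ that almost surely contains $(t,Z_t)$ for all $t\in[0,T]$, then $\G$ is forgetful.
\item[(iii)] If a real random variable with atomless law is $\cG_t$-measurable, up to null sets, for all $t$ in a set of positive measure, then $\G$ is not forgetful.
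\item[(iv)] Let $Z_t=\int_0^t\kappa(t,s)\,dX_s\in\R^k$ for a deterministic Borel kernel that is square-integrable in $s$. Let $\mathsf H_t\subset L^2([0,T];\R^{d_x+d_y})$ be the span of the rows of $\kappa(t,\cdot)\mathbf 1_{[0,t]}$. Then $\G$ is forgetful if and only if $\{t:e\in\mathsf H_t\}$ is Lebesgue null for every $e\ne0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:criteria}.
\end{proof}

Part (ii) requires no bracket condition. Analyticity cannot be weakened to smoothness, as Section~\ref{sec:examples} shows.

\section{Existence of Strong Equilibria}

\subsection{Sufficiency of Forgetfulness}

The space $\Phi$ is compact for every information family. What must be proved is that the conditional law depends continuously on the strategy. We do this by applying a weak convergence result to two agents who share the same common path.

For $N\ge1$, let $\Omega^N=(\Omega^x)^N\times\Omega^y$ and $\PP^N=(\PP^x)^{\otimes N}\otimes\PP^y$. From now on $X^i=(x^i,y)$ denotes the path of agent $i$.

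\begin{lemma}\label{lem:average}
Suppose that $\G$ is forgetful and $\phi^n\to\phi$ in $\Phi$. Let $F:[0,T]\times\Omega^N\times\U\to\R$ be bounded, Borel, and continuous in the action. Then, for each $i$,
\[
 \int_0^T\!\!\int_\U F(t,\cdot,u)\,(\phi^n-\phi)\big(t,Z(t,X^i)\big)(du)\,dt\longrightarrow0\quad\text{in }L^2(\PP^N).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:average}.
\end{proof}

\begin{lemma}\label{lem:likelihood}
Let $\mathbf X$ be the canonical process on $\Omega^N$, and let $\theta^n,\theta$ be uniformly bounded progressive processes. Suppose that $\int_0^T(\theta^n_t-\theta_t)\cdot\zeta_t\,dt\to0$ in $L^2(\PP^N)$ for every bounded progressive $\zeta$. Then $\mathcal E(\int\theta^n\cdot d\mathbf X)_T\to\mathcal E(\int\theta\cdot d\mathbf X)_T$ weakly in $L^2(\PP^N)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:likelihood}.
\end{proof}

\begin{proposition}\label{prop:cont}
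Suppose that $\G$ is forgetful. If $\pi_n\to\pi$ weakly, then $\E\,\dd^2(\mu^{\pi_n}_t,\mu^\pi_t)\to0$ for every $t$. The function $j(\phi,\pi):=J(\phi,\mu^\pi)$ is continuous on $\Phi\times\cP(\Phi)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

\begin{theorem}\label{thm:exist}
Suppose that $\G$ is forgetful and that (H1) and (H2) hold. Then a strong equilibrium exists, and the equilibrium mixed strategies form a compact subset of $\cP(\Phi)$. If (H3) also holds, some equilibrium is concentrated on ordinary strategies.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\subsection{Necessity of Forgetfulness}

Let $\G$ be public. It has an \emph{uninformed period} if $Z_t$ is almost surely constant for each $t$ in some interval of positive length. This is automatic when $y_0$ is deterministic and observations arrive with a positive delay.

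For $\alpha\in(0,1)$, let $\G^\alpha$ be the family in which a fraction $\alpha$ of the agents receives no signal. Precisely, a game with information $\G^\alpha$ specifies an event $\mathsf A\in\sigma(x_0)$ of probability $\alpha$. The information process equals a fixed isolated symbol on $\mathsf A$ and equals $Z_t$ on $\mathsf A^c$. Its time averages are $c\mathbf 1_{\mathsf A}+m\mathbf 1_{\mathsf A^c}$, with $c\in[0,1]$ and $m\in\cC$. By Lemma~\ref{lem:equiv}, $\G^\alpha$ is forgetful if and only if $\G$ is.

\begin{theorem}\label{thm:nonexist}
Let $\G$ be public and not forgetful.
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,1)$, some game with information $\G^\alpha$ has no strong equilibrium.
\item[(ii)] If $\G$ has an uninformed period, some game with information $\G$ has no strong equilibrium.
\end{enumerate}
In both cases the game satisfies (H1)--(H3), $h=l=0$, the drift $b$ does not depend on the population law, and $g$ is Lipschitz jointly in the path and the measure.
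\end{theorem}
\begin{proof}
See Appendix~\ref{app:nonexist}.
\end{proof}

In the game that we construct, the informed decisions produce a random aggregate $M$. The uninformed decisions place bets, one for each member $c_j$ of a dense sequence, on whether $M$ is close to $c_j$ in $L^2$. Some bet always pays. Once bets are placed, however, the informed decisions are rewarded for moving $M$ away from the first $c_j$ on which anyone has bet. Noncompactness of $\cC$ provides the room to do so.

\begin{remark}\label{rem:blind}
The uninformed decisions cannot simply be omitted. Let $Z_t=y_0$ for all $t$, with $y_0$ atomless. This family is not forgetful, but every game has a strong equilibrium. Indeed, freezing $y_0=z$ gives a game with trivial information, which has an equilibrium by Theorem~\ref{thm:exist}. Its function $j_z(\phi,\pi)$ is Borel in $z$ and continuous in $(\phi,\pi)$, so there is a Borel selection $z\mapsto\pi_z$ of equilibria. Write $\pi_z$ as the law of $\Psi(z,U)$, with $\Psi$ Borel and $U$ uniform. The law of the strategy $\Psi(\cdot,U)$ is then an equilibrium of the original game.
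\end{remark}

\section{Finite-Agent Games and the Characterization}

On $\Omega^N$ set $\mu^N_t:=\frac1N\sum_{i}\delta_{S(t,X^i)}$. Given strategies $\phi^1,\dots,\phi^N$, Girsanov's theorem defines the weak solution of
\begin{equation}\label{eq:Ndyn}
 dx^i_t=b^{\phi^i}(t,X^i,\mu^N_t)\,dt+dW^i_t,\qquad dy_t=h(t,y,\mu^N_t)\,dt+dB_t .
\end{equation}
Agent $i$ sees $Z(t,X^i)$. Her cost $J^N_i$ is the expectation of $\int_0^Tl^{\phi^i}(t,X^i,\mu^N_t)dt+g(X^i,\mu^N_T)$. The game is in closed loop, since a deviation changes the law of the signals to which the other agents respond.

In a mixed profile $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$ the strategies are drawn independently. Write $\E^{\boldsymbol\pi}$ for the resulting expectation and $\bar\pi:=\frac1N\sum_i\pi^i$. The profile is an $\varepsilon$-Nash equilibrium if no agent can lower her cost by more than $\varepsilon$ by switching to some $\phi\in\Phi$. Put
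\[
 \delta_N(t):=N^{-1/(2d)}+\PP\big(|S_t|>N^{1/(4d)}\big)^{1/2},\qquad
 r_N:=\Big(\delta_N(T)+\int_0^T\delta_N(t)\,dt\Big)^{1/2}.
\]
Both quantities tend to zero. We make no attempt to optimize them.

\begin{lemma}\label{lem:chaos}
For every information family and every game there is a constant $C$ such that, for all $N$, $\boldsymbol\pi$, $t$, $i$, and $\phi\in\Phi$,
\begin{align}
 \E^{\boldsymbol\pi}\dd^2(\mu^N_t,\mu^{\bar\pi}_t)&\le C\big(\delta_N(t)+r_N^2\big),\label{eq:chaos}\\
 \big|J^N_i(\phi,\boldsymbol\pi^{-i})-J(\phi,\mu^{\bar\pi})\big|&\le Cr_N.\label{eq:costgap}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chaos}.
\end{proof}

Thus the empirical measure is always close to some function of the common history. In general this function changes with $N$ and need not converge. Forgetfulness makes these functions relatively compact.

\begin{theorem}\label{thm:finite}
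Suppose that $\G$ is forgetful and that (H1) and (H2) hold.
\begin{enumerate}
\item[(i)] For every $N$, the $N$-agent game has an exact Nash equilibrium in mixed strategies.
\item[(ii)] Let $\boldsymbol\pi^N$ be $\varepsilon_N$-Nash equilibria, with $\varepsilon_N\to0$. Every subsequence has a further subsequence along which $\bar\pi^N\to\pi$, where $(\pi,\mu^\pi)$ is a strong equilibrium, and
\begin{equation}\label{eq:limit}
 \E^{\boldsymbol\pi^N}\dd(\mu^N_t,\mu^\pi_t)\longrightarrow0\qquad\text{for every }t\in[0,T].
\end{equation}
\item[(iii)] If $(\pi,\mu^\pi)$ is a strong equilibrium, then $(\pi,\dots,\pi)$ is a $2Cr_N$-Nash equilibrium, and \eqref{eq:limit} holds for these profiles.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{thm:main}
Let $\G$ be any public information family and let $\alpha\in(0,1)$. For games satisfying (H1) and (H2), the following statements are equivalent.
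\begin{enumerate}
\item[(a)] $\G$ is forgetful.
\item[(b)] Every game with information $\G^\alpha$ has a strong equilibrium.
\item[(c)] In every game with information $\G$, every sequence $(\boldsymbol\pi^N)$ of Nash equilibria has a subsequence along which $\E^{\boldsymbol\pi^N}\dd(\mu^N_T,\mu_T)\to0$ for some environment $\mu$.
\end{enumerate}
If $\G$ has an uninformed period, they are also equivalent to the following one.
\begin{enumerate}
\item[(d)] Every game with information $\G$ has a strong equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\section{Examples of Memory and an Interbank Lending Model}\label{sec:examples}

\subsection{Memories of a scalar signal}

Let $y$ be scalar with $y_0=0$, and let $0<\delta<T$. Three pairs of similar memories fall on opposite sides of Theorem~\ref{thm:main}.

\emph{Moving and fixed sampling times.} The memory $Z_t=(y_{t/n},y_{2t/n},\dots,y_t)$ is forgetful for every $n$. A nonzero element of $\mathsf H_t$ has its last jump at one of the points $it/n$, so it lies in $\mathsf H_t$ for finitely many $t$ only, and Theorem~\ref{thm:criteria}(iv) applies. The same argument covers finitely many fixed lags. In contrast, the most recent sample on a fixed grid, $Z_t=y_{\delta\lfloor t/\delta\rfloor}$, is not forgetful by Theorem~\ref{thm:criteria}(iii), and it has an uninformed period. Some game with this memory therefore has no strong equilibrium.

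\emph{Averages and windows.} The pair $Z_t=(y_t,\int_{(t-\delta)^+}^ty_s\,ds)$ is forgetful, because the support of each nonzero element of $\mathsf H_t$ ends at $t$. The full window $Z_t=(y_{(t-r)^+})_{0\le r\le\delta}$ is not forgetful, however small $\delta$ is. Neither is perfect recall, with or without a delay $\delta$.

\emph{Analytic and smooth gains.} Consider the scalar filter $dZ_t=\chi(t)\,dy_t$, $Z_0=0$. If $\chi$ is analytic near $[0,T]$, every game has a strong equilibrium. If $\chi\ne0$ is smooth with compact support in $(0,T)$, the filter first has an uninformed period and later holds a Gaussian value. Then some game has no strong equilibrium.

\subsection{Interbank lending}

Consider a nonlinear version of the models in \cite{CFS,ZZY}. A bank has reserve $S_t=x_t$ and borrows at a rate $u_t$ in a compact interval. The common process $y=(\Theta,\eta)$ consists of a hidden liquidity factor and a public indicator that reacts to the reserves of the sector:
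\begin{gather*}
 dx_t=\Big[\int\tanh(s-x_t)\,\mu_t(ds)+u_t\Big]dt+dW_t,\\
 d\Theta_t=dB^1_t,\qquad d\eta_t=\big[\tanh\Theta_t-\mu_t(\tanh)\big]dt+dB^2_t .
\end{gather*}
The initial values are deterministic. Take the running cost
\[
 \tfrac12u_t^2-u_t\tanh\Theta_t+\mathbf 1_{\{x_t<0\}}\big(2-\mu_t(\tanh)\big),
\]
whose last term penalizes a deficit more heavily when the sector is weak. Let the bank act on $Z_t=(x_t,\eta_t,\widehat\Theta_t)$, where $\widehat\Theta$ is any nonexploding finite-dimensional filter driven by $(x,\eta)$ with analytic coefficients. A Kalman--Bucy filter with analytic gain is one choice, and a continuous-time recurrent network with $\tanh$ activation is another. By Theorems~\ref{thm:criteria}(ii), \ref{thm:exist}, and \ref{thm:finite}, this game has a strong equilibrium concentrated on ordinary strategies for every horizon. All limit points of its finite-bank equilibria are strong.

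\section{Conclusion}

This paper related the solvability of mean field games with common noise to one property of the information family. If the agent cannot keep track of infinitely many independent bits, then the time averages of her controls form a compact set. Under (H1) and (H2), this yields strong equilibria in mixed strategies and identifies them with the limits of finite-agent approximate equilibria. For public information the property is necessary for this convergence, and it is necessary for existence once some decisions are uninformed.

Some questions remain. We do not know whether the uninformed decisions are needed in Theorem~\ref{thm:nonexist} when $y_0$ is deterministic. The counterexample has zero running cost, so necessity within the class of strongly convex running costs is not settled here. Unbounded coefficients, controlled diffusions, and interaction through the controls are also outside the present results.

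\appendix

\section{Proof for the Reference Measure Formulation}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

\begin{proof}
Fix $\phi$ and $y$. By Girsanov's theorem and (H2), the relative entropy of $Q^{\phi,\mu}_y$ with respect to $Q^{\phi,\mu'}_y$ up to time $t$ is at most $\frac12L^2\int_0^t\dd^2(\mu_s,\mu'_s)ds$. Pinsker's inequality bounds the squared variation norm by twice the entropy. Since $\dd\le\|\cdot\|_{\rm var}$ and $\dd$ is convex, averaging over $\phi$ gives \eqref{eq:contraction}.

The Picard iterates $\mu^{n+1}=\cT(\pi,\mu^n)$ therefore satisfy $\dd^2(\mu^{n+1}_t,\mu^n_t)\le4(L^2t)^n/n!$. They converge uniformly to a fixed point $\mu^\pi$. Uniqueness follows by taking expectations in \eqref{eq:contraction} and applying Gronwall's inequality. Finally, the triangle inequality gives
\begin{equation}\label{eq:stab}
 \dd^2(\mu^{\pi'}_t,\mu^\pi_t)\le2L^2\int_0^t\dd^2(\mu^{\pi'}_s,\mu^\pi_s)\,ds
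 +2\,\dd^2\big(\cT(\pi',\mu^\pi)_t,\cT(\pi,\mu^\pi)_t\big).
\end{equation}
The last distance is at most $\|\pi-\pi'\|_{\rm var}$, and Gronwall's inequality completes the proof.
\end{proof}

\section{Proofs for Forgetful Information Structures}

\subsection{Proof of Lemma~\ref{lem:equiv}}\label{app:equiv}

\begin{proof}
Independent fair signs are orthonormal, hence weakly null. So (ii) implies (i).

Suppose that (ii) fails. After scaling and passing to a subsequence, there are $c>0$ and a weakly null sequence with $|f_n|\le\frac12$ and $\langle\cK f_n,f_n\rangle\ge2c$. We construct independent signs inductively. Let $\mathcal A$ be the finite $\sigma$-field generated by the signs already chosen. Then $\E[f_n\mid\mathcal A]\to0$ uniformly. For large $n$, the variable $f:=f_n-\E[f_n\mid\mathcal A]$ satisfies
\[
 |f|\le1,\qquad \E[f\mid\mathcal A]=0,\qquad \langle\cK f,f\rangle\ge c.
\]
Let $q$ be a conditional median of $\cK f$ given $\mathcal A$. Since $\PP$ is atomless, each atom of $\mathcal A$ splits into two halves of equal probability, with $\cK f\ge q$ on the first and $\cK f\le q$ on the second. Let $\xi=1$ on the first halves and $\xi=-1$ on the second. Then $\xi$ is a fair sign independent of $\mathcal A$, and
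\[
 \langle\cK f,\xi\rangle=\E|\cK f-q|\ge\E[f(\cK f-q)]=\langle\cK f,f\rangle .
\]
The Cauchy--Schwarz inequality for the form $\langle\cK\cdot,\cdot\rangle$ gives $\langle\cK\xi,\xi\rangle\ge c$. Continuing in this way shows that (i) fails.

Assume (ii), and let $u^n$ be as in (iii). The variables $f_n=\int_0^Tu^n_tdt$ are uniformly bounded and weakly null, and
\[
 \|f_n\|^2=\int_0^T\E\big[u^n_t\,\E[f_n\mid\cG_t]\big]dt\le C\langle\cK f_n,f_n\rangle^{1/2}\longrightarrow0.
\]
This proves (iii). Any sequence of Borel maps $\varphi_n$ into $[0,1]$ has a weakly convergent subsequence in $L^2(\lambda_Z)$, so (iii) implies (iv). Finally, assume (iv), and let $f_n$ be weakly null with $|f_n|\le1$. The sequence $\cK f_n$ is weakly null and lies in the relatively compact set $T(2\cC-1)$. It therefore tends to zero in norm, which gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criteria}}\label{app:criteria}

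\begin{proof}
\textit{Part (i).} Let $\lambda$ be the dominating measure, and let $\varphi_n$ be Borel maps into $[0,1]$. Along a subsequence they converge weakly$^*$ in $L^\infty(\lambda)$ to a Borel map $\varphi$ into $[0,1]$. Put $\psi_n=\varphi_n-\varphi$. Then $G_{s,z}(\psi_n)\to0$ for $\lambda_Z$-almost every $(s,z)$. By dominated convergence,
\[
 \Big\|\int_0^T\psi_n(t,Z_t)\,dt\Big\|^2=2\int\psi_n(s,z)\,G_{s,z}(\psi_n)\,\lambda_Z(ds,dz)\longrightarrow0 .
\]
Hence $\cC$ is relatively compact.

If $\mathsf Z$ is countable, take for $\lambda$ the product of Lebesgue measure and counting measure. For a uniformly elliptic It\^o process with bounded coefficients, Krylov's estimate \cite[Chapter~2]{Krylov} bounds the conditional expectation of $\int_s^T|\psi(t,Z_t)|dt$, given the past at time $s$, by $C\|\psi\|_{L^{k+1}([0,T]\times\R^k)}$. Applying it to a countable dense family of continuous compactly supported functions shows that Lebesgue measure dominates $G_{s,z}$ almost everywhere.

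\textit{Part (ii).} Put $\widehat Z_t=(t,Z_t)$, $\widehat V_0=(1,V_0)$, and $\widehat V_i=(0,V_i)$ for $i\ge1$. Let $\mathfrak g$ be the Lie algebra generated by these analytic vector fields. By Nagano's theorem \cite{Nagano}, their domain is partitioned into connected immersed submanifolds, called leaves, whose tangent space at each point $p$ is $\mathfrak g(p)$. Let $\mathsf M$ be the leaf through $\widehat Z_0$.

We first show that $\widehat Z$ stays in $\mathsf M$. Almost surely, it solves pathwise the rough differential equation driven by time and the Stratonovich lift of $X$. Such equations are locally uniquely solvable in both directions of time and are invariant under changes of coordinates \cite[Chapters~8 and~9]{FH}. Fix a path and a time $t_0$. The vector fields are tangent to the leaf through $\widehat Z_{t_0}$, so the equation can be solved in a chart of that leaf for times near $t_0$. By uniqueness, this solution is $\widehat Z$. The leaf containing $\widehat Z_t$ is thus locally constant in $t$, hence equal to $\mathsf M$, and $\widehat Z$ is continuous for the manifold topology of $\mathsf M$.

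It follows that $\widehat Z$ is a nonexploding diffusion on $\mathsf M$ with generator $\mathcal L=\widehat V_0+\frac12\sum_{i\ge1}\widehat V_i^2$. Let $\mathsf M_s$ be the open subset of $\mathsf M$ on which the time coordinate lies in $(s,T)$. For almost every $z$, the measure $G_{s,z}$ is carried by $\mathsf M_s$, and It\^o's formula gives $G_{s,z}(\mathcal Lf)=0$ for all $f\in C_c^\infty(\mathsf M_s)$. Here a countable dense family of test functions suffices to fix the null set.

Choose a Riemannian volume $\lambda$ on $\mathsf M$. It is $\sigma$-finite because $\mathsf M$ is connected. The adjoint of $\mathcal L$ has the form $\frac12\sum_{i\ge1}\widehat V_i^2-\widehat V_0+\sum_{i\ge1}a_i\widehat V_i+c$ with smooth $a_i$ and $c$. Its vector fields and their brackets span the tangent spaces of $\mathsf M$. By H\"ormander's theorem \cite{Hormander}, every distribution annihilated by such an operator is smooth. Therefore $G_{s,z}\ll\lambda$, and part (i) applies.

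\textit{Part (iii).} Applying its distribution function makes the variable uniform on $[0,1]$. Its binary digits give independent fair signs $\xi_n$. Each $\langle\cK\xi_n,\xi_n\rangle$ is at least the measure of the given set of times.

\textit{Part (iv).} If $e\ne0$ lies in $\mathsf H_t$ for a set of times of positive measure, apply part (iii) to $\int_0^Te\cdot dX$.

Suppose that there is no such $e$. A fixed nonzero subspace is then contained in $\mathsf H_t$ only for a null set of $t$. Since $\dim\mathsf H_t\le k$, Fubini's theorem gives $\mathsf H_{t_0}\cap\dots\cap\mathsf H_{t_k}=\{0\}$ for almost every $(t_0,\dots,t_k)$. For such a tuple, let $p$ be the product of the orthogonal projections onto these spaces. It has finite rank. Its norm is less than one, since a vector whose length is preserved would lie in the intersection.

Write $\mathsf P_t=\E[\,\cdot\mid\cG_t]$. The operator $\mathsf P_{t_0}\cdots\mathsf P_{t_k}$ averages out $X_0$ and acts on the $n$th Wiener chaos as $p^{\otimes n}$ \cite[Chapter~4]{Janson}. These blocks have finite rank and their norms tend to zero, so the operator is compact. If $\|f_n\|\le1$ and $f_n$ is weakly null, then Jensen's inequality for the spectral measure of $\cK$ and dominated convergence give
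\[
 \langle\cK f_n,f_n\rangle^{k+1}\le\langle\cK^{k+1}f_n,f_n\rangle
 =\int_{[0,T]^{k+1}}\langle\mathsf P_{t_0}\cdots\mathsf P_{t_k}f_n,f_n\rangle\,dt_0\cdots dt_k\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Proofs for the Existence Results}

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}

\begin{proof}
The displayed variables are uniformly bounded, so it suffices to prove convergence in $L^1$. They depend linearly on $F$, and their $L^1$ norms are at most twice the norm of $F$ in $L^1(dt\otimes\PP^N;C(\U))$. Finite sums of products $\mathbf 1_{[0,s]}(t)\,\psi\,k(u)$, with $\psi$ a bounded random variable and $k\in C(\U)$, are dense in this space. For one such product, the variable is $\psi\int_0^T\varphi_n(t,Z(t,X^i))dt$, where
\[
 \varphi_n(t,z)=\mathbf 1_{[0,s]}(t)\int_\U k(u)\,(\phi^n-\phi)(t,z)(du).
\]
These functions are uniformly bounded and weakly null in $L^2(\lambda_Z)$. Conditioning a test function on $(t,Z_t)$ shows that $\varphi_n(t,Z_t)$ is weakly null in $L^2(dt\otimes\PP)$. Since $X^i$ has law $\PP$, Lemma~\ref{lem:equiv}(iii) gives the result.
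\end{proof}

\subsection{Proof of Lemma~\ref{lem:likelihood}}\label{app:likelihood}

\begin{proof}
Expectations in this proof are under $\PP^N$. The exponentials $\Lambda^n$ are bounded in $L^2$. Let $\Lambda$ be the weak limit of a subsequence, and let $\Lambda_t$ be the martingale that it closes. Each $\Lambda^n$ has conditional mean one given $\mathbf X_0$, so $\Lambda_0=1$. By martingale representation, $\Lambda_t=1+\int_0^tz_s\cdot d\mathbf X_s$.

For bounded progressive $\zeta$, Girsanov's theorem gives
\[
 \E\Big[\Lambda^n\int_0^T\zeta_t\cdot d\mathbf X_t\Big]=\E\Big[\Lambda^n\int_0^T\theta^n_t\cdot\zeta_t\,dt\Big].
\]
On the right, the first factor converges weakly and the second converges strongly. In the limit,
\[
 \E\int_0^Tz_t\cdot\zeta_t\,dt=\E\Big[\Lambda\int_0^T\theta_t\cdot\zeta_t\,dt\Big]=\E\int_0^T\Lambda_t\theta_t\cdot\zeta_t\,dt .
\]
Hence $z_t=\Lambda_t\theta_t$, and $\Lambda=\mathcal E(\int\theta\cdot d\mathbf X)_T$. All weak limit points coincide, so the whole sequence converges.
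\end{proof}

\subsection{Proof of Proposition~\ref{prop:cont}}\label{app:cont}

\begin{proof}
\textit{Step 1: conditional laws in a fixed environment.} Fix $\mu$, $t$, and a bounded Borel function $f$, and put
\[
 \Gamma(\phi):=\cT(\phi,\mu)_t(f)=\E[\Lambda^{\phi,\mu}f(S_t)\mid y]\in L^2(\PP^y).
\]
Let $\phi^n\to\phi$. Apply Lemma~\ref{lem:likelihood} with drift $b^{\phi^n}(s,X^i,\mu_s)$ in each private coordinate and zero drift in $y$. Its hypothesis follows from Lemma~\ref{lem:average}. With $N=1$ we obtain $\Gamma(\phi^n)\to\Gamma(\phi)$ weakly. With $N=2$ we obtain
\[
 \|\Gamma(\phi^n)\|^2=\E^{\PP^2}\Big[\prod_{i=1}^2\Lambda^{\phi^n,\mu}(X^i)\,f\big(S(t,X^i)\big)\Big]\longrightarrow\|\Gamma(\phi)\|^2,
\]
because the product of the two likelihoods is the stochastic exponential on $\Omega^2$. Thus $\Gamma$ is continuous in norm.

\textit{Step 2: mixed strategies.} If $\pi_n\to\pi$, then
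\[
 \Big\|\int\Gamma\,d(\pi_n-\pi)\Big\|^2=\iint\langle\Gamma(\phi),\Gamma(\phi')\rangle\,(\pi_n-\pi)(d\phi)\,(\pi_n-\pi)(d\phi')\longrightarrow0,
\]
since the integrand is continuous on $\Phi^2$. Use this for $f$ in a countable convergence-determining class and extract almost surely convergent subsequences. It follows that $\dd(\cT(\pi_n,\mu)_t,\cT(\pi,\mu)_t)\to0$ in probability, hence in $L^2$. Now take $\mu=\mu^\pi$. Expectations in \eqref{eq:stab}, Gronwall's inequality, and dominated convergence give $\E\,\dd^2(\mu^{\pi_n}_t,\mu^\pi_t)\to0$.

\textit{Step 3: costs.} Let also $\phi^n\to\phi$. By (H2) and Step 2, replacing $\mu^{\pi_n}$ by $\mu^\pi$ in the drifts and costs causes an error that vanishes in $L^2$. Lemma~\ref{lem:average} then shows that $\int_0^Tl^{\phi^n}(t,X,\mu^{\pi_n}_t)dt+g(X,\mu^{\pi_n}_T)$ converges in $L^2$. It also shows that the drifts $(b^{\phi^n}(t,X,\mu^{\pi_n}_t),h(t,y,\mu^{\pi_n}_t))$ satisfy the hypothesis of Lemma~\ref{lem:likelihood}. The densities therefore converge weakly in $L^2$, and $j(\phi^n,\pi_n)\to j(\phi,\pi)$.
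\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

\begin{proof}
We use the argument of Mas-Colell \cite{MasColell}. Assign to $\pi$ the set of laws concentrated on the minimizers of $j(\cdot,\pi)$. By Proposition~\ref{prop:cont}, this correspondence on the compact convex set $\cP(\Phi)$ has nonempty convex values and a closed graph. The Kakutani--Fan--Glicksberg theorem \cite{Glicksberg} gives a fixed point $\pi$, and $(\pi,\mu^\pi)$ is a strong equilibrium. By Lemma~\ref{lem:flow}, the equilibrium mixed strategies are exactly the fixed points, which form a closed set.

Under (H3), replace $\phi(t,z)$ by the Dirac mass at its barycenter. This defines a Borel map of $\Phi$ into itself. It preserves $b^\phi$ and does not increase $l^\phi$. The image of $\pi$ under this map is therefore an equilibrium with the same environment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonexist}}\label{app:nonexist}

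\begin{proof}
\textit{Step 1: a path in $\cC$ that avoids a dense sequence.} Choose Lipschitz functions $c_j:\Omega^y\to[0,1]$, $j\ge1$, that are dense in $L^2(\PP^y;[0,1])$. By Lemma~\ref{lem:equiv}, $\cC$ is not relatively compact. Hence there are $m_n\in\cC$, $n\ge0$, and $\beta>0$ such that $m_n$ converges weakly to some $m_\infty$ and $e_n:=m_n-m_\infty$ satisfies $\|e_n\|^2\ge8\beta$. Passing to a subsequence, we may assume that
\[
 |\langle e_n,e_{n+1}\rangle|\le\beta,\qquad |\langle m_\infty-c_j,e_n\rangle|\le\beta/2\quad\text{for }j\le n+1 .
\]
For $\theta\in[0,1]$ and $j\le n+1$, expanding the square gives
\[
 \|\theta m_n+(1-\theta)m_{n+1}-c_j\|^2\ge4\beta-\tfrac12\beta-\beta\ge2\beta .
\]
Define $\gamma:(0,1]\to\cC$ by $\gamma(2^{-n})=m_n$ and affine interpolation. Then
\begin{equation}\label{eq:escape}
 \|\gamma(w)-c_j\|^2\ge2\beta\qquad\text{whenever }0<w\le2^{1-j}.
\end{equation}

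Set $\epsilon=\sqrt\beta/20$. Choose Lipschitz functions $\widetilde m_n:\Omega^y\to[0,1]$ with $\|\widetilde m_n-m_n\|\le\epsilon$, and let $\widetilde\gamma$ be their interpolation. Then $\|\widetilde\gamma(w)-\gamma(w)\|\le\epsilon$. Define $\chi:[0,1]\to[0,1]$ by $\chi(0)=0$, affine interpolation, and
\[
 \chi(2^{-n})=2^{-n-1}\Big(1+\max_{i\le n+1}\operatorname{Lip}\widetilde m_i\Big)^{-1}.
\]
This function is $1$-Lipschitz and positive on $(0,1]$. It satisfies $\chi(w)\operatorname{Lip}\widetilde\gamma(w)\le1$ and $\chi(w)|\partial_w\widetilde\gamma(w)(y)|\le1$. Consequently $\chi(w)\cos(s-\widetilde\gamma(w)(y))$, extended by zero at $w=0$, is bounded and Lipschitz in $(w,s,y)$.

\textit{Step 2: the game.} Let $\U=[0,1]^2$, with actions $(v,u)$, and let $h=l=0$. There are two private coordinates $x^{(1)},x^{(2)}$ that start at zero, and $S_t=(x^{(1)}_t,x^{(2)}_t)$.

In case (i), add a third, driftless coordinate whose initial value is the indicator of an event $\mathsf A$ of probability $\alpha$. Set $I=[0,T]$, $\alpha_1=\alpha$, and $\alpha_2=1-\alpha$, and take the drifts
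\[
 b^{(1)}=\mathbf 1_{\mathsf A}\,v/T,\qquad b^{(2)}=\mathbf 1_{\mathsf A^c}\,u/T.
\]
In case (ii), let $I$ be the uninformed period, set $\alpha_1=\alpha_2=1$, and take
\[
 b^{(1)}=\mathbf 1_I(t)\,v/T,\qquad b^{(2)}=u/T.
\]

Divide $I$ into consecutive intervals $I_j$ of length $2^{-j}|I|$, and let $\Delta_j$ be the increment of $x^{(1)}$ over $I_j$. Write $[\,\cdot\,]_0^c$ for truncation to $[0,c]$. For $\nu\in\cP(\R^2)$ set
\[
 w(\nu):=\Big[\frac{e^{T/2}}{\alpha_1}\int\sin s_1\,\nu(ds)\Big]_0^1,\qquad
 M(\nu):=\arcsin\Big[\frac{e^{T/2}}{\alpha_2}\int\sin s_2\,\nu(ds)\Big]_0^{\sin1}.
\]
Both maps are Lipschitz for $\dd$ and take values in $[0,1]$. With $q_j=2^{-j}/(1+\operatorname{Lip}c_j)$, define
\begin{equation}\label{eq:g}
\begin{split}
 g(X,\nu):={}&\sum_{j\ge1}q_j\sin(\Delta_j)\big(|M(\nu)-c_j(y)|^2-\beta\big)\\
 &-\chi(w(\nu))\cos\big(x^{(2)}_T-\widetilde\gamma(w(\nu))(y)\big).
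\end{split}
\end{equation}
This function is bounded and jointly Lipschitz, and (H1)--(H3) hold.

\textit{Step 3: the cost of a strategy.} Given $\phi$, let $v_t$ be the mean of the first action at the uninformed signal, for $t\in I$. Let $u_t$ be the mean of the second action at the signal $Z_t$. Put
\[
 a_j:=\frac1T\int_{I_j}v_t\,dt,\qquad a:=\sum_ja_j,\qquad m:=\frac1T\int_0^Tu_t\,dt .
\]
The numbers $a_j\in[0,|I_j|/T]\subset[0,2^{-j}]$ are deterministic, and $m\in\cC$. Every combination of such $a_j$ and $m$ is produced by some strategy.

Suppose that $(\pi,\mu)$ is a strong equilibrium. Under $\PP^{\phi,\mu}$, the variables $x_0$, $y$, and $W$ are independent, and $y$ has law $\PP^y$. The consistency condition and the Gaussian characteristic function give, almost surely,
\begin{equation}\label{eq:wM}
 w:=w(\mu_T)=\int\sin a\;d\pi,\qquad M:=M(\mu_T)=\arcsin\int\sin m\;d\pi .
\end{equation}
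In particular, $w$ is deterministic. Put $\tau_j:=\|M-c_j\|^2-\beta$. Up to a term that does not depend on $\phi$,
\begin{equation}\label{eq:Jexplicit}
 J(\phi,\mu)=\alpha_1\sum_{j}q_je^{-|I_j|/2}\,\tau_j\sin a_j
 +\alpha_2e^{-T/2}\chi(w)\,\E\big[1-\cos(m-\widetilde\gamma(w))\big],
\end{equation}
where the last term is zero if $w=0$. The terms can be minimized separately. Hence every optimal strategy has $a_j=|I_j|/T$ when $\tau_j<0$, and $a_j=0$ when $\tau_j>0$.

\textit{Step 4: the contradiction.} The $c_j$ are dense, so some $\tau_j$ is negative. By Step 3 and \eqref{eq:wM}, $w>0$. Thus $\chi(w)>0$, and each optimal $m$ does at least as well as $\gamma(w)\in\cC$ in the last term of \eqref{eq:Jexplicit}. Since $r^2/4\le1-\cos r\le r^2/2$ on $[-1,1]$, we get $\|m-\widetilde\gamma(w)\|^2\le2\epsilon^2$, and so $\|m-\gamma(w)\|\le3\epsilon$. The function $\arcsin$ is $2$-Lipschitz on $[0,\sin1]$, so \eqref{eq:wM} gives $\|M-\gamma(w)\|\le6\epsilon$.

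Let $j$ be the least index with $\pi(a_j>0)>0$. Then $0<w\le\sum_{i\ge j}2^{-i}=2^{1-j}$. By \eqref{eq:escape},
\[
 \|M-c_j\|\ge\sqrt{2\beta}-6\epsilon>\sqrt\beta .
\]
Thus $\tau_j>0$, and $a_j=0$ for $\pi$-almost every strategy. This contradicts the choice of $j$.
\end{proof}

\section{Proofs for the Finite-Agent Results}

\subsection{Proof of Lemma~\ref{lem:chaos}}\label{app:chaos}

\begin{proof}
We use the relative entropy method for bounded interactions; compare \cite{JW,Lacker18}. Put $\mu=\mu^{\bar\pi}$ and $D_t=\dd(\mu^N_t,\mu_t)$. Let $\mathbb S$ be the joint law of the drawn strategies and the solution of \eqref{eq:Ndyn}. Let $\mathbb Q$ be the law obtained when $\mu^N_t$ is replaced by $\mu_t$ in every drift. Under $\mathbb Q$, the pairs $(\phi^i,x^i)$ are independent given $y$, and
\[
 \E^{\mathbb Q}[\mu^N_t\mid y]=\cT(\bar\pi,\mu)_t=\mu_t.
\]
The variable $\bar D_t:=\E^{\mathbb Q}[D_t\mid y]$ depends only on $y_{\cdot\wedge t}$.

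\textit{Step 1: sampling error.} Let $\rho=N^{1/(4d)}$. Partition the ball of radius $\rho$ into $k\le C\rho^{2d}=CN^{1/2}$ cells $A_j$ of diameter at most $1/\rho$. Then
\[
 D_t\le\frac2\rho+\sum_{j=1}^k|\mu^N_t(A_j)-\mu_t(A_j)|+(\mu^N_t+\mu_t)(\{|s|>\rho\}).
\]
The conditional variance of $\mu^N_t(A_j)$ is at most $\mu_t(A_j)/N$. The sum therefore has conditional mean at most $\sqrt{k/N}\le C/\rho$. The densities $dQ^{\phi,\mu}_y/d\PP^x$ are uniformly bounded in $L^2$, so
\[
 \bar D_t^2\le C\rho^{-2}+C\,\PP^x\big(|S_t(\cdot,y)|>\rho\big).
\]
Under $\mathbb S$, the process $y$ has a bounded drift. Removing this drift alone by Girsanov's theorem gives
\begin{equation}\label{eq:ydensity}
 \E^{\mathbb S}|f(y)|\le C\|f\|_{L^2(\PP^y)},
\end{equation}
with $C$ independent of $N$ and $\boldsymbol\pi$. Hence $\E^{\mathbb S}\bar D_t^2\le C\delta_N(t)$.

\textit{Step 2: entropy.} Changing one private path changes $D_t$ by at most $2/N$. The bounded differences inequality \cite{McD} gives $\mathbb Q(|D_t-\bar D_t|>r\mid y)\le2e^{-Nr^2/2}$. Integrating this bound yields
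\[
 \E^{\mathbb Q}\exp\big(N(D_t-\bar D_t)^2/4\big)\le3.
\]
By Girsanov's theorem and (H2), the relative entropy $\mathcal H_t$ of $\mathbb S$ with respect to $\mathbb Q$ up to time $t$ is at most $\frac12(N+1)L^2\int_0^t\E^{\mathbb S}D_s^2ds$. Apply the inequality $\E^{\mathbb S}f\le\mathcal H_t+\log\E^{\mathbb Q}e^f$ to $f=N(D_t-\bar D_t)^2/4$. We obtain
\[
 \E^{\mathbb S}D_t^2\le2\,\E^{\mathbb S}\bar D_t^2+\frac{8\log3}N+8L^2\int_0^t\E^{\mathbb S}D_s^2\,ds .
\]
Step 1 and Gronwall's inequality prove \eqref{eq:chaos}.

\textit{Step 3: deviations.} Let $\mathbb S'$ be the law associated with $(\phi,\boldsymbol\pi^{-i})$. The average of this profile differs from $\bar\pi$ by at most $2/N$ in variation. By Lemma~\ref{lem:flow}, the bound \eqref{eq:chaos} holds for $\E^{\mathbb S'}D_t^2$ with the same $\mu$ and a larger constant.

Let $\mathbb S''$ be obtained from $\mathbb S'$ by replacing $\mu^N_t$ with $\mu_t$ in the drifts of $x^i$ and $y$ only. Under $\mathbb S''$, the pair $X^i$ solves \eqref{eq:dyn}, so its law is $\PP^{\phi,\mu}$ by weak uniqueness. The entropy of $\mathbb S'$ with respect to $\mathbb S''$ is at most $L^2\int_0^T\E^{\mathbb S'}D_t^2dt\le Cr_N^2$. Pinsker's inequality gives $\|\mathbb S'-\mathbb S''\|_{\rm var}\le Cr_N$. By (H2), replacing $\mu^N$ with $\mu$ in $l$ and $g$ changes the cost under $\mathbb S'$ by at most $Cr_N$. Since the costs are bounded, \eqref{eq:costgap} follows.
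\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
The empirical measure is a fixed functional on $\Omega^N$. If a sequence of profiles converges in $\Phi^N$, Lemma~\ref{lem:average} shows that the realized costs converge in $L^2(\PP^N)$. Together with Lemma~\ref{lem:likelihood}, it shows that the densities converge weakly. Hence each $J^N_i$ is continuous on $\Phi^N$. A game with compact metric strategy spaces and continuous costs has a mixed Nash equilibrium \cite{Glicksberg}. This proves (i).

For (ii), insert \eqref{eq:costgap} into the Nash inequality of agent $i$ and average over $i$. This gives
\[
 \int j(\phi,\bar\pi^N)\,\bar\pi^N(d\phi)\le j(\psi,\bar\pi^N)+\varepsilon_N+2Cr_N,\qquad\psi\in\Phi .
\]
By compactness we may assume that $\bar\pi^N\to\pi$. The function $j$ is uniformly continuous, so $\int j(\phi,\pi)\pi(d\phi)\le j(\psi,\pi)$ for every $\psi$. Thus $(\pi,\mu^\pi)$ is a strong equilibrium. Proposition~\ref{prop:cont} and \eqref{eq:ydensity} give $\E^{\boldsymbol\pi^N}\dd(\mu^{\bar\pi^N}_t,\mu^\pi_t)\to0$. Combining this with \eqref{eq:chaos} proves \eqref{eq:limit}.

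Part (iii) follows from Lemma~\ref{lem:chaos} with $\bar\pi=\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If (a) holds, then $\G$ and $\G^\alpha$ are forgetful. Theorem~\ref{thm:exist} gives (b) and (d), and Theorem~\ref{thm:finite} gives (c). If (a) fails, Theorem~\ref{thm:nonexist} shows that (b) fails, and that (d) fails when there is an uninformed period.

It remains to show that (c) fails when (a) does. Choose $m_N\in\cC$ with no convergent subsequence in $L^2$, and take the game \eqref{eq:cosgame} with the minus sign. If the actions of the agents have time averages $m^1,\dots,m^N$, then
\[
 J^N_i=-\frac1N-\frac{e^{-T}}N\sum_{k\ne i}\E\cos(m^i-m^k).
\]
The profile in which every agent produces $m_N$ is therefore an exact Nash equilibrium. Under this profile, $y$ has law $\PP^y$, and $\mu^N_T(\sin)$ has conditional mean $e^{-T/2}\sin m_N$ given $y$. If the convergence in (c) held along a subsequence, $\sin m_N$ would converge in $L^1$ along it. Since $0\le m_N\le1$, the variables $m_N$ would then converge in $L^2$, contrary to their choice.
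\end{proof}

\end{document}
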